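# On the simultaneous location of several service facilities and rapid transit lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the location of $q$ service facilities and $p$ rapid transit lines of given lengths in the rectilinear plane, minimizing the total weighted travel time. For every fixed speed of the lines we give a polynomial-time approximation scheme. The numbers $p$ and $q$, the lengths and the weights are arbitrary, and no extra facility or line is used. We also give a finite dominating set that solves instances of size $N$ exactly in time $N^{O(p+q)}$. Under the Exponential Time Hypothesis the exponent must grow linearly with $p$, even for one facility, equal lengths and any fixed speed above walking speed. If the speed $k$ is part of the input, no ratio $k^{1-\delta}$ with fixed $\delta>0$ is attainable in polynomial time unless P = NP.

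## 1 Introduction

Espejo and Rodríguez-Chía [12] posed the problem of choosing together one facility and one rapid transit line of given length. Díaz-Báñez et al. [9] corrected the description of its optimal solutions and solved it in cubic time, and a finite set of candidates for the endpoints is given in [13]. Later work treats access at any point of the line [10], the minimax criterion [11] and uniformly distributed trips [6]. All these papers locate a single line. Several lines and facilities appear in [3], but there the lines are already in place. Without lines the model is the planar $q$-median problem, which is NP-hard [17] and admits approximation schemes [1, 7]. We know of no algorithm with a guarantee close to the optimum when several lines of given lengths have to be located.

Here we treat any number of facilities and lines. The main result is the approximation scheme of Theorem 3.1, which applies when the speed is bounded. Theorem 4.2 shows that this restriction is necessary unless P = NP. Theorems 2.1 and 4.1 determine the order of the exponent of exact algorithms for one facility, under the Exponential Time Hypothesis (ETH).

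The data are demand points $A=\{a_1,\dots,a_M\}\subset\mathbb{Q}^2$ with rational weights $\omega_i>0$, an integer $1\le q\le M$, rational lengths $\ell_1,\dots,\ell_p>0$ and a rational speed $k\ge1$. Let $N$ be their total bit length. A *network* consists of $q$ points (the facilities) and $p$ segments (the lines), where line $j$ has Euclidean length $\ell_j$.

A *trip* is a sequence of walks and rides. A walk from $z$ to $z'$ takes time $\|z-z'\|_1$. A ride goes from one end of a line $j$ to the other and takes time $\ell_j/k$. If $d(z)$ is the duration of a quickest trip from $z$ to a facility, the problem is

$$\min\ f=\sum_{i=1}^M\omega_i\,d(a_i) \tag{1}$$

over all networks. Its optimal value is denoted by $f^*$. The case $p=q=1$ is the problem of [12].

As usual, the *fundamental lines* are the horizontal and vertical lines through the demand points. Distances and balls refer to $\|\cdot\|_1$ unless stated otherwise, and balls are closed. Since $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt2\,\|\cdot\|_2$,

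$$\text{a trip of duration } t \text{ stays within distance } 2kt \text{ of its starting point.} \tag{2}$$

## 2 Dominant solutions

We first show that the lines may be assumed to form trees rooted at the facilities.

**Definition 2.1.** A *forest* is a rooted forest with $p+q$ nodes placed in the plane. Its $q$ roots are the facilities, and its $j$-th non-root node is joined to its parent by line $j$. If $\tau(v)$ is the riding time from node $v$ to its root, the *value* of the forest is

$$F=\sum_{i=1}^M\omega_i\min_v\big(\|a_i-v\|_1+\tau(v)\big).$$

A forest is a network with $f\le F$.

**Theorem 2.1.**

i) The minimum of $F$ is attained and equals $f^*$. In some optimal forest, each tree has a node on a vertical fundamental line and a node on a horizontal one.

ii) A set of $(M(p+q))^{O(p+q)}$ forests that contains an optimal one can be computed, and Problem (1) can be solved exactly, in time $N^{O(p+q)}$.

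**Proof:** i) Take any network. Name the ends of line $j$ so that $d(e_j)\ge d(s_j)$, and call the line *useful* if $d(e_j)=d(s_j)+\ell_j/k$. Quickest trips ride only useful lines, and only from $e_j$ to $s_j$.

Take as nodes the facilities and the ends $e_j$ of the useful lines. Every point $z$ has a node $n(z)$ with $d(z)=\|z-n(z)\|_1+d(n(z))$. Let $n(s_j)$ be the parent of $e_j$. No cycle arises, because $d$ decreases strictly from a node to its parent.

Starting from the roots, translate each useful line so that $s_j$ falls on the new position of the parent. Write $v'$ for the new position of $v$. We claim that

$$\|v'-v\|_1+\tau(v')\le d(v).$$

This is trivial for roots. If $v=e_j$ has parent $u$, then $v'-v=(u'-u)+(u-s_j)$. By induction the left side is at most $d(u)+\|u-s_j\|_1+\ell_j/k=d(v)$.

Applying the claim to $v=n(a_i)$ gives $\|a_i-v'\|_1+\tau(v')\le d(a_i)$. After attaching the remaining lines to a root, we have a forest with $F\le f$.

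Now fix the node used by each demand point and translate one tree. The cost is a weighted sum of absolute values in each coordinate of the translation. It is therefore least when the tree has nodes on fundamental lines of both directions. A tree without users can be rooted at a demand point. Thus all nodes may be confined to the bounding box of $A$ enlarged by $\sum_j\ell_j$, and the minimum exists by compactness.

ii) Put $n=p+q$. There are at most $n^n$ ways of choosing the parents, and each determines the constants $\tau(v)$. In the space $\mathbb{R}^{2n}$ of node positions, consider the hyperplanes $v_r=a_{ir}$ and

$$\pm(v_1-a_{i1})\pm(v_2-a_{i2})+\tau(v)=\pm(u_1-a_{i1})\pm(u_2-a_{i2})+\tau(u),$$

for all $i$, $r\in\{1,2\}$, $u\ne v$ and all signs. These $O(Mn^2)$ hyperplanes determine $(Mn)^{O(n)}$ closed regions, and $F$ is affine on each of them.

On each region we minimize $F$ subject to the $p$ length equations and the bounds of part i). A polynomial of degree at most two can be minimized exactly over a compact set defined by $m$ such polynomials in $2n$ variables, in time $(2m)^{O(n)}$ times a polynomial in the bit length [2, Chapter 14]. We keep one minimizer for each region and compare their values. □

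**Remark 2.1.** For $p=q=1$, the first assertion of i) is the observation of [12] that the facility can be put at an end of the line. The second is the characterization of [9].

## 3 Approximate solutions

**Theorem 3.1.** Let $0<\varepsilon<1$, and suppose that the lengths take at most $\nu\ge1$ distinct values. A deterministic algorithm finds a network with rational coordinates and cost at most $(1+\varepsilon)f^*$ in time

$$\varphi(k/\varepsilon)\,N^{O(\min\{\nu,\;k^6/\varepsilon^3\})},$$

where $\varphi$ is a computable function. For fixed $k$ this is a polynomial-time approximation scheme. For lines of equal length, the exponent is an absolute constant.

**Remark 3.1.** A dynamic program over a dissection of the plane, as in [1, 7], would have to count the lines of every length used inside each square. This is too expensive when there are many lengths. We instead let the squares make their decisions independently, even when one contains another. The squares can then be processed in order of size, and only boundedly many lengths need counting at any moment.

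Three ingredients come from earlier work. Moving some demand points and exchanging some facilities (Lemma 3.3) is the device of Cohen-Addad, Feldmann and Saulpic [7]. Treating short items as a divisible quantity is familiar from scheduling [15]. The odd number of shifts follows [4]. The function $\varphi$ is very large, so the theorem is a statement about complexity and not a practical method.

To prove the theorem, we define local plans and show that any admissible choice of plans gives a network (Subsection 3.2). We then show that a cheap choice exists (Subsection 3.3) and can be found (Subsection 3.4). All constants hidden in $O(\cdot)$ are absolute.

### 3.1 Cells and safe balls

Let $1/\theta=\lceil c_0k^2/\varepsilon\rceil$ for a large constant $c_0$, and put

$$H=\theta^{-2},\qquad B=2^H,\qquad P=2/\theta+1.$$

Round every length down to a power of $1+\theta$. Suppose a line is replaced by a parallel one with a common end, whose length differs by a factor of at most $1+\theta$. Then each ride on it can be replaced by a ride and a walk taking at most $1+O(k\theta)$ times as long. Rounding now and restoring the lengths at the end therefore loses a factor $1+O(k\theta)$. From here on we work with the rounded instance.

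The weighted metric $q$-median problem with centers among the demand points has a deterministic polynomial algorithm with constant ratio [5]. Restricting the centers to $A$ loses at most a factor 2. Let $Q\subseteq A$, $|Q|\le q$, be the solution it returns. Let $c_i\in Q$ be nearest to $a_i$, and put $r_i=\|a_i-c_i\|_1$ and $U=\sum_i\omega_ir_i$. By (2),

$$f^*\le U=O(k)f^*. \tag{3}$$

We may assume $U>0$.

For the analysis, fix an optimal forest with roots $X$. For each $a_i$ fix a trip that attains its term of $F$, and let $d_i$ be its duration. Put $R_i=r_i+2kd_i$. The trip lies in the ball of center $a_i$ and radius $R_i$, and

$$\sum_i\omega_iR_i=O(k)f^*. \tag{4}$$

Take a rational $\Delta$ of bit length polynomial in $N$ and $\log(1/\theta)$, larger than $9kU/\min_i\omega_i$ and $2P\max_i\|a_i\|_\infty$. Then $3R_i\le\Delta$ for all $i$. Choose $\sigma\in\{0,\dots,H-1\}$ and $\pi\in\{0,\dots,P-1\}$ independently and uniformly. The algorithm will try all $HP$ pairs.

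The *sides* are the numbers $S_0=2^\sigma\Delta,\ S_0/B,\ S_0/B^2,\dots$ The *cells* of side $S$ are the half-open squares of the grid of mesh $S$ with a vertex at $(o,o)$, where $o=(\pi+\frac12)S_0/P$. Each cell of side $S$ splits into $B^2$ *subcells* of side $S/B$. One cell of side $S_0$, the *top cell*, contains $A$.

For $0<t\le\Delta$, let $S(t)$ be the smallest side larger than $\theta t$, so that $S(t)/B\le\theta t$. A ball of radius $t$ is *safe* if it lies in one cell of side $S(t)$. Balls of radius zero are safe by convention.

**Lemma 3.1.** A fixed ball of radius $t\le\Delta$ is unsafe with probability $O(\theta)$.

**Proof:** Let $t>0$. The number $\log_2(S(t)/(\theta t))$ is uniformly distributed on $H$ values of $(0,H]$ at unit spacing. Hence $S(t)<t/\theta$ has probability at most $(2\log_2(1/\theta)+1)/H=O(\theta)$.

Fix $\sigma$ with $S=S(t)\ge t/\theta$. Since $P$ is odd and $S_0/S$ is a power of two, $o \bmod S$ is uniform on $P$ equally spaced values. So the grid lines of each direction meet the ball with probability at most $2t/S+1/P=O(\theta)$. □

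Put $a_i'=c_i$ if the ball of center $a_i$ and radius $2r_i$ is unsafe, and $a_i'=a_i$ otherwise. The algorithm can compute these points. By Lemma 3.1 and (3), the quantity $D=\sum_i\omega_i\|a_i-a_i'\|_1$ has expectation $O(k\theta)f^*$.

Let $S_*$ be the largest side below $S_0$ that is smaller than the $\|\cdot\|_\infty$-distance between any two distinct demand points. A cell is *planned* if its side exceeds $S_*$ and it contains some $a_i'$. The number $n_c$ of planned cells is polynomial in $N$ and $\log(1/\theta)$.

### 3.2 Plans

A length is *short* for the side $S$ if it is less than $S/B^3$, and *long* for $S$ if it lies in $[S/B^3,S)$. Fix a finite set of rational unit vectors such that every unit vector is within Euclidean distance $B^{-6}$ of one of them.

**Definition 3.1.** Let $C$ be a planned cell of side $S$, and put $s=S/B$. A *plan* for $C$ consists of:

- a nonempty set of subcells, called *open*;
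- at most $2B^5$ *rigid arcs*, which are segments whose length is one of the given lengths and is long for $S$;
- at most $2B^2$ *divisible arcs*, which are segments whose length is a multiple of $S/B^6$ and is at most $S$.

Each arc has one of the fixed directions. It starts at a point of the grid of mesh $S/B^6$ on the closed square of side $3S$ concentric with $C$.

The *charge* of a point $a_i'\in C$ is zero if its subcell is open. Otherwise it is $5s$ plus the least time from the center of its subcell to the center of an open subcell, with the arcs used as lines of speed $k$. The *cost* of the plan is the sum of the charges, weighted by $\omega_i$.

The number of plans for a cell is bounded by a function of $\theta$. Every charge is at most $2S+5s\le3S$.

**Definition 3.2.** A choice of one plan for each planned cell is *admissible* if the following hold.

(a) $1+\sum_C(m_C-1)\le q$, where $m_C$ is the number of open subcells of $C$.

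(b) For each length, there are at most as many rigid arcs as lines of that length. One line is *reserved* for each rigid arc.

(c) For each side $S$, the total length of the divisible arcs in the plans of side at most $S$ does not exceed the total length of the unreserved lines that are short for $S$.

No consistency is required between the plan of a cell and the plans of its subcells.

**Lemma 3.2.** An admissible choice of total cost $\Gamma$ yields a network of cost at most $\Gamma+D$.

**Proof:** *Facilities.* Call the top cell *active*. Recursively, call active the open subcells of each active planned cell. Put one facility in each active cell that is not planned: at its point $a_i'$ if it has one, and at its center otherwise. Such a cell cannot contain two distinct points $a_i'$, by the choice of $S_*$.

These cells are the leaves of the tree of active cells, so by (a) there are at most $q$ of them. Every active cell contains a facility.

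*Lines.* Put the reserved lines on the rigid arcs. Then take the divisible arcs in order of increasing side $S$. Along each one, lay end to end unreserved and still unused lines that are short for $S$, until the next would overshoot or none is left.

In the first case, the uncovered part has Euclidean length less than $S/B^3$. In the second case the arc is fully covered. Indeed, all unreserved lines short for $S$ have then been laid on arcs of side at most $S$, and by (c) they cover all those arcs. Spare lines and facilities are placed anywhere.

*Travel times.* If the cell of side $S_*$ containing $a_i'$ is active, there is a facility at $a_i'$. Otherwise let $C$ be the smallest active cell containing $a_i'$. It is planned, and the subcell of $a_i'$ is not open.

Follow the trip that defines the charge of $a_i'$ in $C$, which uses each arc at most once. Reaching its start takes at most $s$, and reaching a facility from its end takes at most $s$. Walking the uncovered parts takes at most $2B^2\cdot\sqrt2\,S/B^3\le3s$. Hence $d(a_i')$ is at most this charge. Finally, $d(a_i)\le\|a_i-a_i'\|_1+d(a_i')$. □

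### 3.3 Existence of a cheap choice

**Lemma 3.3.** There is a random set $X'$ of at most $q$ points with the following properties.

i) Each facility of $X$ is kept in $X'$ with probability $1-O(\theta)$.

ii) For every outcome and every $i$, either $a_i'\in X'$, or some safe ball of positive radius at most $3R_i$ contains $a_i'$ and a point of $X'$.

**Proof:** For $c\in Q$ let $\delta_c$ be its distance to $X$. By (2), $\delta_{c_i}\le R_i$. Call $c$ *unsafe* if the ball of center $c$ and radius $3\delta_c$ is unsafe.

Assign each facility of $X$ to a nearest point of $Q$. Among the facilities assigned to $c$, call a nearest one the *leader* of $c$. Let $Q_0$ be the set of points of $Q$ with no leader. As $|Q|\le q$, at least $|Q_0|$ facilities are not leaders.

To obtain $X'$ from $X$, add all unsafe points of $Q$ and remove their leaders. Also remove a uniformly random set of non-leaders, as many as there are unsafe points in $Q_0$. Then $|X'|\le q$.

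A leader is removed with probability $O(\theta)$ by Lemma 3.1. The expected number of removed non-leaders is $O(\theta)|Q_0|$, so each of them is also removed with probability $O(\theta)$. This proves i).

If $x\in X$ is assigned to $c$, then $X'$ contains $c$ or its leader. So $\operatorname{dist}(x,X')\le2\operatorname{dist}(x,Q)$. Applying this to a facility nearest to any $c\in Q$ gives $\operatorname{dist}(c,X')\le3\delta_c$.

Now let $c=c_i$. We distinguish two cases.

- If $\operatorname{dist}(c,X')>\|a_i'-c\|_1$, then $c\notin X'$, so the ball of center $c$ and radius $3\delta_c$ is safe. It contains $a_i'$ and a point of $X'$.
- Otherwise, either $a_i'=c\in X'$, or $a_i'=a_i\ne c$. In the latter case the ball of center $a_i$ and radius $2r_i$ is safe and contains a point of $X'$. □

**Lemma 3.4.** For some pair $(\sigma,\pi)$ there is an admissible choice whose total cost $\Gamma$ satisfies $\Gamma+D\le(1+O(k^2\theta))f^*$.

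**Proof:** We build a choice for each outcome of $\sigma$, $\pi$ and $X'$, and bound its expected cost.

*Open subcells.* In each planned cell, open the subcells that meet $X'$. If there are none, open one arbitrary subcell. In the tree of all cells that meet $X'$ inside the top cell, the sum of the numbers of children minus one is at most $|X'|-1$. This gives (a).

*Arcs.* Call $i$ *regular* if $a_i'=a_i$, the facility at the end of its trip is kept, and the ball of center $a_i$ and radius $R_i$ is safe. By Lemmas 3.1 and 3.3, $i$ fails to be regular with probability $O(\theta)$. If $i$ is regular and $R_i>0$, its *home* is the cell of side $S(R_i)$ containing that ball.

Consider a planned cell $C$ of side $S$, and put $s=S/B$. In each subcell, among the points $a_i$ with home $C$, select one with least $d_i$, if there is any. The selected trips lie in $C$, and $2kd_i\le R_i<S$.

On these trips, *retain* each line whose entrance node $v$ has $\tau(v)\ge s$. The lines that are not retained form a final part of the trip, of duration less than $s$. By (2), this part can be replaced by a walk of length at most $2ks$.

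A retained line satisfies $s\le\tau(v)<S$ and $v\in C$. These conditions determine $S$ and $C$, so *no line is retained by two different cells*.

The lines retained by $C$ form the union of at most $B^2$ paths directed towards the roots. Two such paths coincide once they meet. Cut them at their starting and merging nodes. Each path adds at most one piece and splits at most one earlier piece, so there are at most $2B^2$ pieces. Each piece has length less than $S$ and thus contains at most $B^3$ long lines.

Within a piece, translate the lines so that the long ones come first. This changes neither its ends nor its riding time. Make each long line a rigid arc. Replace the chain of short lines by the segment between its ends, which is no longer, and make this segment a divisible arc.

Finally, round the starting points and directions, and round the lengths of the divisible arcs down, as Definition 3.1 requires. Each end moves by $O(S/B^6)$. There are at most $4B^5$ arcs, so each selected trip is delayed by $O(s)$.

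Different cells use different lines, and a length that is short for one side is short for all larger sides. Hence (b) and (c) hold.

*Charges.* If $a_i'\in X'$, all its charges are zero. Suppose instead that a safe ball of radius $t>0$ contains $a_i'$ and a point of $X'$. Let $C$ be the cell of side $S(t)$ containing the ball, and put $s=S(t)/B\le\theta t$. The charges of $a_i'$ are as follows.

- In cells larger than $C$ they are zero, because the subcell of $a_i'$ contains $C$ and is open.
- In cells smaller than $C$ they add up to at most $3(s+s/B+\cdots)\le6s$.
- In $C$, if it is planned, the charge is at most $2t+7s$.

By Lemma 3.3 ii), the total charge of $a_i'$ is therefore always $O(R_i)$.

If $i$ is regular and $R_i>0$, take the ball of center $a_i$ and radius $t=R_i$, so that $C$ is its home. If $C$ is planned, the trip selected in the subcell of $a_i$ shows that the charge in $C$ is at most $d_i+O(ks)$. In any case the total charge is at most $d_i+O(k\theta)R_i$. If $R_i=0$, the total charge is zero by the preceding bound.

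Taking expectations and using (4),

$$\mathbb{E}\,\Gamma\le\sum_i\omega_i\big(d_i+O(k\theta)R_i+O(\theta)R_i\big)=(1+O(k^2\theta))f^*.$$

Since $\mathbb{E}D=O(k\theta)f^*$, some outcome has the required cost. □

### 3.4 Proof of Theorem 3.1

Fix $(\sigma,\pi)$, and round the cost of every plan up to a multiple of $\theta U/n_c$. By (3), this adds at most $O(k\theta)f^*$ to the cost of any choice. By Lemma 3.4, choices of rounded cost above $3U$ may be ignored.

Process the planned cells in order of increasing side. The *state* of a partial choice records:

- the sum of the numbers $m_C-1$ so far;
- the rounded cost so far;
- for each given length that is long for the current side, the number of lines reserved so far.

For each state we keep a partial choice with the largest *slack*. The slack is the total length of the unreserved lines that are short for the current side, minus the total length of the divisible arcs chosen so far.

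At each cell we try every plan. We discard an extension if it violates (a) or (b) or makes the slack negative. When the side increases, some lengths become short. No later plan can reserve them, so their unreserved lines are added to the slack and their counters are dropped. Lengths that become long start with a zero counter.

Thus a complete choice passes all these tests exactly when it is admissible and its rounded cost is at most $3U$. Among partial choices with the same state, one with more slack allows every continuation that one with less slack allows. The procedure therefore finds an admissible choice of least rounded cost, whenever that cost is at most $3U$.

Only $O(H/\theta)=O(\theta^{-3})$ powers of $1+\theta$ are long for a given side. So the number of states is

$$O(q\,n_c/\theta)\,(p+1)^{\min\{\nu,\,O(\theta^{-3})\}}.$$

All numbers involved have bit length polynomial in $N$ and $1/\theta$, and the number of plans for a cell depends only on $\theta$. This gives the stated running time.

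We run the procedure for all $HP$ pairs, apply Lemma 3.2, and restore the original lengths in the best network found. The directions are rational unit vectors, so the coordinates are rational. The cost is at most $1+O(k^2\theta)$ times the original optimum, and the theorem follows for $c_0$ large enough. □

## 4 Lower bounds

Both results of this section use a single facility and lines of equal length.

### 4.1 Case of a fixed speed

**Theorem 4.1.** Fix a rational $k>1$, and let $q=1$ and $\ell_1=\dots=\ell_p=1$.

i) Deciding whether $f^*$ is at most a given rational number is NP-hard.

ii) Under ETH there is a constant $c>0$ such that, for every sufficiently large even $p$, this cannot be decided in time $O(N^{cp})$.

Both statements remain true if the lines must form one polygonal path starting at the facility.

**Remark 4.1.** The planar Euclidean $q$-median problem with given candidate sites can be solved with exponent $O(\sqrt q)$ [8]. By ii), there is no similar saving in the number of lines.

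**Proof:** Given finite sets $L_1,\dots,L_m$ of nonnegative integers and an integer $b\ge0$, we encode the question of whether $b=s_1+\dots+s_m$ with $s_j\in L_j$. The lines will form an almost horizontal zigzag, and the height of its $j$-th peak will select $s_j$.

*Construction.* Let $\Lambda\ge1$ bound $b$ and all elements of the sets. Put

$$p=2m,\quad\kappa=1/k,\quad\mu=\min\{\kappa,1-\kappa\},\quad\rho=\frac{\mu}{100p},\quad\eta=\frac{\rho^2}{2\Lambda}.$$

The function $\psi(y)=1-\sqrt{1-y^2}$ is even and strictly convex, and $|\psi'|\le\frac12$ on $[-\frac25,\frac25]$. Also $2\psi(\rho)\ge\rho^2$. Using rational points of the unit circle, choose for each element $s$ of the sets a rational $\beta_s\in[0,\rho]$ such that $\psi(\beta_s)$ is rational and

$$|2\psi(\beta_s)-\eta s|\le\frac{\eta}{4m}. \tag{5}$$

Let $Y_j=\{\beta_s:s\in L_j\}$ and $J=[p-\eta b-\eta/4,\ p-\eta b+\eta/4]$. Define the following convex piecewise linear functions, all with extreme slopes $-2$ and $2$:

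- $g_t(x)=2\operatorname{dist}(x,[t-\rho,t])$ for $1\le t<p$;
- $g_p(x)=x-p$ on $J$, with breakpoints only at the ends of $J$;
- $h_{2j}(y)=2|y|$;
- $h_{2j-1}$ has breakpoint set $Y_j$ and agrees with $2\psi$ on it.

Then $g_p(x)\ge x-p$, with equality only on $J$. For $|y|\le\frac25$ we have $h_{2j-1}(y)\ge2\psi(y)$, with equality only on $Y_j$.

Up to a constant, each of these functions is a weighted sum of distances to its breakpoints, with total weight 2. For each breakpoint $\alpha$ of $g_t$ and $\beta$ of $h_t$, put a demand point at $(\alpha,\beta)$ with half the product of their weights. This cluster $A_t$ has weight 2 and lies within $2\rho$ of $(t,0)$. For a rational constant $\gamma_t$ it satisfies

$$\sum_{a_i\in A_t}\omega_i\|a_i-(x,y)\|_1=g_t(x)+h_t(y)+\gamma_t.$$

Evaluating at $(t,0)$ gives $\gamma_t\le4\rho$. Add a demand point of weight $8kp$ at the origin, and let

$$C^*=\sum_{t=1}^p(\gamma_t+2t\kappa).$$

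The construction takes polynomial time. We show that $f^*\le C^*$ if and only if the required sum exists.

*An optimal forest of value at most $C^*$ is a path.* Its root $x_0$ is the origin. Otherwise, translating the tree by $-x_0$ would save at least $4p\|x_0\|_1$ on the heavy point, by (2), and lose at most $2p\|x_0\|_1$ on the others.

A node $v$ of depth $j$ has abscissa at most $j$ and $\tau(v)=j\kappa$. So its *excess* $\|(t,0)-v\|_1+\tau(v)-t\kappa$ is at least $\mu$ if $j\ne t$, and equals $\|(t,0)-v\|_1$ if $j=t$. Let $\xi_t\ge0$ be the least excess for $t$. The cluster $A_t$ costs at least $2(t\kappa+\xi_t-2\rho)$. Comparing with $C^*$ gives

$$\sum_t\xi_t\le4\rho p=\mu/25.$$

Thus for each $t$ there is a node $v_t=(x_t,y_t)$ of depth $t$ within $\mu/25$ of $(t,0)$. These are all the non-root nodes, so the tree is a path. Every point of $A_t$ uses $v_t$, because $\mu/25+2\rho<\mu-2\rho$.

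*The value of such a path.* With $y_0=0$, the unit lengths give

$$x_p-p=-\sum_{t=1}^p\psi(y_t-y_{t-1})\ge-\sum_{j=1}^m\big(2\psi(y_{2j-1})+|y_{2j}|\big).$$

Since $F-C^*=\sum_t(g_t(x_t)+h_t(y_t))$, it follows that

$$F-C^*\ge\sum_{t<p}g_t(x_t)+\big[g_p(x_p)-(x_p-p)\big]+\sum_j\big[h_{2j-1}(y_{2j-1})-2\psi(y_{2j-1})\big]+\sum_j|y_{2j}|.$$

Every term on the right is nonnegative. So $F\le C^*$ forces $y_{2j}=0$, $y_{2j-1}=\beta_{s_j}$ with $s_j\in L_j$, and $x_p\in J$. By (5), $|\sum_js_j-b|\le\frac12$, and hence $\sum_js_j=b$.

Conversely, if $\sum_js_j=b$, take the path with these heights. By (5), $x_p\in J$ and $x_t\in[t-\rho,t]$ for all $t$, so its value is $C^*$. As this network is a path, the reduction also covers the last assertion of the theorem.

*Conclusion.* Subset Sum is the case in which every $L_j$ consists of $0$ and one item. This proves i).

Under ETH there is $\delta>0$ such that Subset Sum with $n$ items of $O(n)$ bits has no $O(2^{\delta n})$ algorithm. This follows from the sparsification lemma [16] and the usual reduction from 3-SAT. Split the items into $m$ equal groups, up to rounding, and let $L_j$ be the set of subset sums of group $j$. Then $N\le2^{n/m}n^{O(1)}$. An $O(N^{cp})$ algorithm would solve Subset Sum in time $(2^{2cn}+2^{O(n/m)})\,n^{O(m)}$. This is impossible for $c=\delta/4$ and any sufficiently large fixed $m$. □

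**Remark 4.2.** The proof also limits candidate sets like the one in [13]. Suppose we are given a list of points whose rational members can be recognized, and which contains all nodes of some optimal forest. In a positive instance above, these nodes are rational and satisfy conditions on single nodes and on consecutive pairs. They can therefore be found by a path search in the list. Unless P = NP, no such list can be computed in polynomial time when $p$ is part of the input.

### 4.2 Case of an unbounded speed

**Theorem 4.2.** Fix $0<\delta<1$. If $k$ is part of the input, no polynomial-time algorithm always finds a network of cost at most $k^{1-\delta}f^*$, unless P = NP. This holds even for $q=1$, unit weights and equal lengths.

**Proof:** Unless P = NP, the Euclidean Steiner tree problem in the plane has no $(1+\varepsilon)$-approximation running in time polynomial in the input size and $1/\varepsilon$ [14]. We derive one from an algorithm as in the statement.

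Let $A$ be the set of terminals and $T$ the length of a Steiner minimal tree. From a minimum spanning tree, compute a rational $T'$ with $T\le T'\le3T$. Put

$$\ell=\varepsilon T'/M,\qquad p_1=\lceil M/\varepsilon\rceil+4M,\qquad k=p_1^{\lceil1/\delta\rceil}.$$

The Steiner minimal tree has fewer than $2M$ edges. The ends of an edge of length $t$ can be joined by a chain of at most $t/\ell+2$ segments of length $\ell$. So with $p_0=\lfloor T/\ell\rfloor+4M\le p_1$ lines, all terminals reach a facility without walking, and $f^*\le Mp_1\ell/k$. For $p=p_0$ the algorithm therefore returns a network of cost at most $M\ell$.

In any network, the quickest trips of the terminals form a connected set containing $A$, of Euclidean length at most $p\ell+f$. Run the algorithm for every $p\le p_1$ and keep the network that minimizes $p\ell+f$. The resulting set has length at most $T+5M\ell\le(1+15\varepsilon)T$. □

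**Remark 4.3.** By (3), a ratio $O(k)$ is attained by ignoring the lines. Hence the exponent of $k$ in Theorem 4.2 is best possible.
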